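# Vector Transport Forfeits Oversampling in Variance Reduced Riemannian Eigensolvers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the eigen-gap dependence of the variance reduced Riemannian eigensolver of Xu and Ke can be relaxed. Its exponential rate needs a gap between $\lambda_k$ and $\lambda_{k+1}$. The classical remedy is oversampling: with $k$ columns, the top $r<k$ eigenvectors should converge at a rate set by $\Delta=\lambda_r-\lambda_{k+1}$. We give a $3\times3$ example on which this fails for every Lipschitz vector transport and all standard retractions. With a fixed learning rate $\alpha$ and moderate epoch length, the worst-case error after $T$ epochs is of order $\alpha/(\Delta T^2)$, and we prove a matching upper bound. With an arbitrary schedule of bounded learning rates and epoch lengths, high accuracy $\varepsilon$ needs $\Omega(\Delta^{-1}\log(1/\varepsilon))$ data passes, as many as the batch gradient method uses. The obstruction lies in the transported control variate. If the control variate is formed before projecting to the tangent space, $O((L+\Delta^{-2})\log(1/\varepsilon))$ products with the $L$ summands suffice, even when $\lambda_k=\lambda_{k+1}$.

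## 1 Introduction

Computing a few leading eigenvectors of a symmetric matrix is a basic task in numerical computing and data analysis. When the matrix is an average of $L$ summands, variance reduction [1] combines cheap stochastic steps with exponential convergence [2]. Xu and Ke [3] carried this technique to Riemannian manifolds. Their framework, SVRRG, moves a control variate from a snapshot to the current iterate by a vector transport. On the Stiefel manifold it gives the eigensolver SVRRG-EIGS. For fixed block size $k$ and a fixed confidence parameter, their bound on its cost is $O((L+\tau^{-2})\log(1/\varepsilon))$, where $\tau=\lambda_k-\lambda_{k+1}$. They leave the dependence on $\tau$ for future work.

Block eigensolvers normally avoid a small gap by carrying extra columns [4, 5]. The extra columns may converge slowly, but the wanted eigenvectors do not wait for them. The batch Riemannian gradient method has this property. It is natural to expect the same of SVRRG-EIGS, since Riemannian and Euclidean variance reduction have been observed to behave alike [6].

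We show that this improvement is impossible within the SVRRG framework. A column that is still moving injects noise into an eigenvector that has already converged. The noise comes from a $k\times k$ block of the sampled matrix that the Riemannian gradient at the snapshot discards, so a better transport cannot cancel it. We determine the resulting worst-case rate for fixed parameters, and the best exponential rate over all schedules. We then prove that the control variate of block VR-PCA [2], placed in the same Riemannian iteration, obtains the full benefit of oversampling. To our knowledge, neither this separation nor this guarantee was known.

Section 2 fixes notation and Section 3 defines the algorithms. Section 4 states the results and Section 5 presents the example. Section 6 reviews related work and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminaries and Notations

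### 2.1 Eigen-decomposition with Oversampling

Let $A=\frac1L\sum_{l=1}^LA^{(l)}\in\mathbb R^{n\times n}$ be symmetric, with $\|A^{(l)}\|_2\le1$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $v_1,\dots,v_n$, and $V_r=[v_1,\dots,v_r]$. An unmarked norm is the Frobenius or Euclidean norm. For $1\le r\le k<n$ and $X\in\mathrm{St}(n,k)=\{X:X^\top X=I\}$, put $P=XX^\top$ and
$$\Theta_r(X)=r-\|V_r^\top X\|^2=\|(I-P)V_r\|^2,\qquad \Delta=\lambda_r-\lambda_{k+1},\qquad\tau=\lambda_k-\lambda_{k+1}.$$
The potential function of [3] is $\Theta_k$. Since $\Theta_r$ measures distance to the column space of $X$, a lower bound on it applies to every way of extracting eigenvectors from that space, including Rayleigh–Ritz.

An *instance* consists of the summands and an initial point with $\Theta_k(X_0)<\frac12$, the warm start assumed in [3].

### 2.2 Riemannian Gradients and Retractions

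The objective is $f(X)=\frac12\mathrm{tr}(X^\top AX)$, with $\mathrm{Grad}f(X)=(I-P)AX$. A matrix $\zeta$ is tangent at $X$ if $X^\top\zeta$ is skew-symmetric. The orthogonal projection onto the tangent space is $\Pi_X(\zeta)=\zeta-X\,\mathrm{sym}(X^\top\zeta)$. The retraction of [3] is the polar retraction $R_X(\zeta)=(X+\zeta)(I+\zeta^\top\zeta)^{-1/2}$.

We call a smooth retraction [7] *admissible* if it keeps directions that are not asked to move:
$$X^\top\zeta=0\ \text{ and }\ \zeta c=0\quad\Longrightarrow\quad Xc\in\mathrm{col}\,R_X(\zeta).\tag{1}$$
The polar and QR retractions satisfy (1) because their column space is that of $X+\zeta$. The Cayley retraction and the exponential map satisfy it because, for such $\zeta$, they multiply $X$ by a function of $\zeta X^\top-X\zeta^\top$, a matrix that annihilates $Xc$.

## 3 SVRRG with Oversampling

### 3.1 The SVRRG Family

A *schedule*, fixed in advance, divides the steps $t=0,\dots,N-1$ into $T$ consecutive epochs and assigns learning rates $\alpha_t\in(0,1]$. The snapshot $\tilde X_t$ is the iterate at the start of the current epoch. Each epoch computes one full gradient, so we define the *cost* to be $TL+N$.

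At step $t$ an index $y_t$ is drawn uniformly and independently. Write $Z_t=A^{(y_t)}-A$ and $g_t=\mathrm{Grad}f(X_t)$. The SVRRG update is
$$X_{t+1}=R_{X_t}(\alpha_tG_t),\qquad G_t=g_t+W_t,\tag{2}$$
$$W_t=(I-P_t)Z_tX_t-\mathcal T_t(\xi_t),\qquad \xi_t=(I-\tilde P_t)Z_t\tilde X_t.\tag{3}$$
Here $\xi_t$ is the control variate. The transport $\mathcal T_t$ is a linear map from $\{\xi:\tilde X_t^\top\xi=0\}$ to the tangent space at $X_t$. It may depend on the instance and on $y_0,\dots,y_{t-1}$. We call it *$K$-Lipschitz* if
$$\|\mathcal T_t(\xi)-\xi\|\le KD_t\|\xi\|_2,\qquad D_t=\|X_t-\tilde X_t\|.\tag{4}$$
By compactness, (4) holds for any bounded transport that is the identity when its end points coincide and is $C^1$ in them nearby. Parallel transport along minimizing geodesics is an example.

SVRRG-EIGS uses $\mathcal T_t(\xi)=\Pi_{X_t}(\xi B_t)$. The analysis in [3] takes $B_t=Q_2Q_1^\top$, where $X_t^\top\tilde X_t=Q_1\Omega Q_2^\top$ is an SVD, and the experiments take $B_t=I$. Both versions are $3$-Lipschitz, since $X_t^\top\xi=(X_t-\tilde X_t)^\top\xi$ and $\|B_t-I\|\le\|\tilde X_tB_t-X_t\|+D_t\le2D_t$.

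Let $\mathbb E_t$ denote expectation over $y_t$. From (3), (4) and $\|P_t-\tilde P_t\|\le2D_t$ we get
$$\mathbb E_tW_t=0,\qquad\|W_t\|\le(K+3)\|Z_t\|_2D_t.\tag{5}$$

### 3.2 PVR-EIGS

Dropping the index $t$, the noise of SVRRG-EIGS is
$$W=(I-P)Z(X-\tilde XB)+(I-P)\tilde X(\tilde X^\top Z\tilde X)B-X\,\mathrm{skew}(X^\top\xi B).$$
Suppose an eigenvector $v$ lies in the column spaces of both $X$ and $\tilde X$, and $B$ is the SVD alignment. Then the gradient and the first term vanish on $X^\top v$. The second term in general does not, and it pushes $v$ out of the column space. It involves the block $\tilde X^\top Z\tilde X$, which is absent from $\xi$.

For comparison, let **PVR-EIGS** (projected variance reduction) be the iteration (2) with the polar retraction, the SVD alignment, and only the first term as its noise:
$$G_t=(I-P_t)\big[A^{(y_t)}(X_t-\tilde X_tB_t)+(A\tilde X_t)B_t\big].$$
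The bracket is Shamir's estimator [2]. Relative to SVRRG-EIGS, the only additional information retained is the $k\times k$ matrix $\tilde X^\top A\tilde X$.

## 4 Theoretical Analysis

In the first two theorems, $L$ is even, $\Delta\in(0,\frac12]$ and $(n,k,r)=(3,2,1)$. The algorithm is SVRRG with any admissible retraction and any $K$-Lipschitz transport. The constant $c>0$ depends only on $K$ and the retraction. The instances have symmetric summands and $\tau>0$.

**Theorem 4.1 (fixed parameters).** *Consider $T$ epochs of length $m\ge2$ with learning rate $\alpha\le1$, where $\alpha\Delta mT\ge1$. There is an instance such that, for each integer $s\in[T/2,T]$, with probability at least $\frac14$,*
$$\Theta_1(X_{sm})\ge c\Big(e^{-4\alpha\Delta mT}+\frac{\alpha}{(1+\alpha^3m^2)\,\Delta T^2}\Big).$$

**Theorem 4.2 (all schedules).** *For every schedule with $T$ epochs and $N$ steps, there is an instance such that, with probability at least $\frac14$,*
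$$\Theta_1(X_N)\ge c\,N^{-5}e^{-12\Delta T}.$$
*Hence a schedule that attains $\Theta_1\le\varepsilon$ with probability above $\frac34$ on all such instances has cost at least*
$$\min\Big\{\frac{L}{24\Delta}\log\frac c\varepsilon,\ \Big(\frac c\varepsilon\Big)^{1/10}\Big\}.$$

The batch method, with the polar retraction and $\alpha=\frac1{18}$, contracts $\Theta_r$ by the factor $1-\Delta/72$ per step (Lemma A.4 with $W_t=0$). So Theorem 4.2 is tight up to a constant as $\varepsilon\to0$. In the exponent, a whole epoch is worth only a constant number of batch steps.

The next two theorems hold for all $r\le k<n$ with $\Delta>0$. They allow $\tau=0$ and non-symmetric summands. Let $\varphi\in(0,1)$.

**Theorem 4.3 (Theorem 4.1 is sharp).** *There are $c,C>0$ depending only on $K$ with the following property. Run SVRRG with the polar retraction and a $K$-Lipschitz transport for $T\ge4$ epochs of length $m$, with a fixed learning rate satisfying $k\alpha^3m^2\le c\varphi$. Let $s$ be a uniformly random integer in $[T/2,T]$. On every instance, with probability at least $1-\varphi$,*
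$$\Theta_r(X_{sm})\le\frac C\varphi\Big(e^{-\alpha\Delta mT/16}+\frac\alpha{\Delta T^2}\Big).$$

The scaling $\alpha\lesssim m^{-2/3}$ is the usual one for non-convex SVRG [6, 8]. In this range the order $\alpha/(\Delta T^2)$ is therefore exact, whichever transport is used.

**Theorem 4.4 (oversampling without transport).** *There is an absolute constant $c>0$ such that PVR-EIGS with $\alpha\le c\varphi\Delta$ and $m=\lceil16/(\alpha\Delta)\rceil$ satisfies, on every instance and for every $T$,*
$$\Pr\big[\Theta_r(X_{Tm})\le2^{-T}/\varphi\big]\ge1-\varphi.$$
*With $\alpha=c\varphi\Delta$, accuracy $\varepsilon$ costs $O\big((L+\varphi^{-1}\Delta^{-2})\log\frac2{\varphi\varepsilon}\big)$.*

This is the guarantee of [3] with $\tau$ replaced by $\Delta$, and with a learning rate independent of $k$ and $\varepsilon$. For $L\ge\Delta^{-2}$, constant confidence and $\varepsilon\to0$, the worst-case numbers of data passes are as follows.

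| Method | Data passes |
|---|---|
| SVRRG, fixed $\alpha$ and $m\ge2$ | $\Omega(\varepsilon^{-1/2})$ |
| SVRRG, best schedule and transport | $\Theta(\Delta^{-1}\log(1/\varepsilon))$ |
| Batch Riemannian gradient | $\Theta(\Delta^{-1}\log(1/\varepsilon))$ |
| PVR-EIGS, fixed $\alpha$ and $m$ | $O(\log(1/\varepsilon))$ |

## 5 The Example

Let $e_1=(1,0,0)^\top$, $p=(0,\frac45,\frac35)^\top$ and $q=(0,-\frac35,\frac45)^\top$. Take
$$A=\mathrm{diag}(\Delta,\tau,0),\qquad A^{(l)}=A+(-1)^l\sigma(e_1p^\top+pe_1^\top),\qquad X_0=[e_1,p].\tag{6}$$
Then $\Theta_2(X_0)=\frac9{25}$ and $\Theta_1(X_0)=0$, so the run starts with the exact leading eigenvector. The second column drifts at speed about $\tau$. All summands have the same Riemannian gradient at $X_0$, so near $X_0$ the transport has almost nothing to act on.

Given a schedule, let $h_t$ be the sum of the learning rates of the steps before $t$ in the same epoch. Put
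$$H=\sum_{t<N}\alpha_t,\qquad M=\max\Big\{1,\ \max_{\text{epochs}}\sum_{t\in\text{epoch}}\alpha_t^2,\ \Delta\max_t\alpha_th_t^2\Big\}.$$

**Proposition 5.1.** *Let $\delta>0$ be sufficiently small in terms of $K$ and the retraction. Suppose $H\ge1/\Delta$, and take $\tau=\delta^2/H$ and $\sigma=\delta^2/\sqrt M$ in (6). Then for each $N'\le N$, with probability at least $\frac14$,*
$$\Theta_1(X_{N'})\ge\frac{\sigma^2\tau^2}{200}\sum_{t<N'}\alpha_t^2h_t^2\prod_{t<i<N'}(1-\alpha_i\Delta)^2.$$

Adding $\sigma I$ to each summand does not change the run. It makes the summands positive semidefinite, still with norm at most one.

For SVRRG-EIGS the example extends to all $r<k<n$. Append $r-1$ noiseless coordinates with eigenvalue $\Delta$ and $k-r-1$ with eigenvalue $\tau$, all included as columns of $X_0$. Give the remaining new coordinates eigenvalue $0$. The update preserves this block structure.

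## 6 Related Work

Riemannian SVRG was proposed at about the same time in [3], [6] and [9], and was analyzed for general retractions and transports in [10]. These works prove upper bounds. Zhang, Reddi and Sra [6] report that their method and VR-PCA perform almost identically for one eigenvector. Our separation needs $r<k$ and is consistent with that observation.

The estimator in PVR-EIGS is due to Shamir [2], whose block analysis needs $\tau>0$. Jiang et al. [11] proposed avoiding transport by reducing variance in the ambient space. We claim only the guarantee of Theorem 4.4, and not these ideas. Liu, So and Wu [12] obtain linear convergence without assuming $\tau>0$, through a Łojasiewicz inequality whose constants depend on the spectrum. Such instance-dependent rates are compatible with our example, in which $\tau$ shrinks with the horizon.

Oversampling is classical for subspace iteration [4, 5]. It has been analyzed for the noisy power method under assumptions on the size of the noise [13]. Here the noise is generated by the iterates themselves.

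Shift-and-invert methods [14, 15] have better gap dependence than Theorem 4.4, but use inner linear solvers and deflation. Oracle lower bounds for finite sums, such as [16], are logarithmic in $1/\varepsilon$ and do not distinguish between control variates.

Our upper bounds borrow the displacement argument of non-convex SVRG [8] and the non-expansiveness of the polar retraction [17]. Lemma A.2 is related to the convexity-like inequalities in [18].

## 7 Conclusion

The eigen-gap in the theorem of Xu and Ke cannot be replaced by the oversampled gap through any choice of Lipschitz transport, admissible retraction or schedule. It can be replaced once the control variate retains $\tilde X^\top A\tilde X$. Our lower bounds concern the SVRRG family at a fixed block size with prescribed learning rates at most one. They do not cover locking, deflation, or learning rates chosen from the observed iterates.

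# APPENDIX: Supplementary Material

For a random matrix or vector, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. To *freeze* a run at a stopping time $\nu$ means to set $g_t=W_t=0$ for $t\ge\nu$. We write $\chi_t=\mathbf 1\{t<\nu\}$. The frozen run agrees with the true run when $\nu>N$.

## A Useful Lemmas

This section concerns the polar retraction and is used only for the upper bounds. Put $\psi(X)=f(V_k)-f(X)$. Let $A_+$ and $A_-$ be the positive and negative parts of $A-\lambda_kI$. Then
$$2\psi(X)=\|A_+^{1/2}(I-P)\|^2+\|A_-^{1/2}P\|^2\le(\lambda_1-\lambda_n)\Theta_k(X)\le2\Theta_k(X).\tag{7}$$

**Lemma A.1.** *Let $G$ be tangent at $X$, $X'=R_X(\alpha G)$ and $g=\mathrm{Grad}f(X)$. Then:*

*(a) $\|X'-U\|\le\|X+\alpha G-U\|$ for every $U\in\mathrm{St}(n,k)$.*

*(b) $\psi(X')\le\psi(X)-\alpha\langle g,G\rangle+\alpha^2\|G\|^2$, and $\|g\|^2\le4\psi(X)$.*

*(c) $\|(I-P')U\|\le\|(I-P)U-\alpha GX^\top U\|$ for every $U$ with $n$ rows.*

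*Proof.* Let $Y=X+\alpha G$, so that $Y^\top Y=I+\alpha^2G^\top G\succeq I$. Then $X'$ is the Euclidean projection of $Y$ onto the spectral unit ball. This ball is convex and contains $U$, which gives (a).

Since $-2I\preceq A-I\preceq0$,
$$\mathrm{tr}(X'^\top(A-I)X')\ge\mathrm{tr}(Y^\top(A-I)Y)\ge\mathrm{tr}(X^\top(A-I)X)+2\alpha\langle g,G\rangle-2\alpha^2\|G\|^2.$$
This is the first claim of (b). The second follows by taking $G=g$ and $\alpha=\frac12$.

For (c), approximate $U$ by $YX^\top U$, whose columns lie in $\mathrm{col}\,X'$. ∎

**Lemma A.2.** *Let $\Gamma_r=\mathrm{tr}(V_r^\top(I-P)APV_r)$. If $\Theta_k(X)\le\frac34$, then*
$$\Gamma_r\ge\tfrac14\Delta\,\Theta_r(X),\qquad\Gamma_k\ge\tfrac12\psi(X),\qquad\|gX^\top V_r\|^2\le18\,\Gamma_r.$$

*Proof.* Work in the eigenbasis. From $P_{ii}=\sum_jP_{ij}^2$ we get $\Gamma_r=\sum_{i\le r<j}(\lambda_i-\lambda_j)P_{ij}^2$.

The hypothesis implies that a vector orthogonal to $\mathrm{col}\,X$ has at least a quarter of its squared norm on the coordinates $j>k$. Likewise, a vector in $\mathrm{col}\,X$ has at least a quarter on the coordinates $i\le k$. Applying this to $(I-P)v_i$ and $Pv_j$ gives
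$$\sum_{j>k}P_{ij}^2\ge\tfrac14(1-P_{ii})\quad(i\le k),\qquad\sum_{i\le k}P_{ij}^2\ge\tfrac14P_{jj}\quad(j>k).$$
Hence $\Gamma_r\ge\frac14\sum_{i\le r}(\lambda_i-\lambda_{k+1})(1-P_{ii})$, which gives the first claim. Writing $\lambda_i-\lambda_j=(\lambda_i-\lambda_k)+(\lambda_k-\lambda_j)$ and using (7) gives the second.

Finally, $gX^\top=(I-P)(AP-PA)$ and $\sum_{j\ne i}P_{ij}^2\le1-P_{ii}$. Therefore
$$\|gX^\top V_r\|^2\le\sum_{i\le r}\sum_j(\lambda_i-\lambda_j)^2P_{ij}^2\le2\Gamma_r+4\sum_{i\le r}(\lambda_i-\lambda_{k+1})(1-P_{ii})\le18\Gamma_r.\qquad∎$$

**Lemma A.3.** *For $X,U\in\mathrm{St}(n,k)$ and $Q=UU^\top$, we have $|\mathrm{tr}(Q(I-P)AP)|\le3\psi(X)+\psi(U)$.*

*Proof.* We may replace $A$ by $A_+-A_-$. Let $a=\|A_+^{1/2}(I-P)\|$ and $b=\|A_-^{1/2}P\|$, and define $a',b'$ likewise from $Q$. Since $\mathrm{tr}((I-P)A_+P)=0$,
$$|\mathrm{tr}(Q(I-P)A_+P)|=|\mathrm{tr}((I-Q)(I-P)A_+P)|\le a\|A_+^{1/2}P(I-Q)\|\le a(a+a').$$
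Also $|\mathrm{tr}(Q(I-P)A_-P)|\le b\|A_-^{1/2}(I-P)Q\|\le b(b+b')$. The sum is at most $\frac32(a^2+b^2)+\frac12(a'^2+b'^2)$. Now use (7). ∎

**Lemma A.4.** *Consider (2) with a constant $\alpha\le\frac1{18}$ and tangent noise satisfying $\mathbb E_tW_t=0$. Freeze the run at the first time $\nu$ with $\Theta_k(X_\nu)>\frac34$, and put $\mathcal N=\sum_{t<N}\alpha^2\mathbb E\|W_t\|^2$. Then:*

*(a) $\mathbb E_t\Theta_r(X_{t+1})\le(1-\alpha\Delta/4)\Theta_r(X_t)+\alpha^2\mathbb E_t\|W_tX_t^\top V_r\|^2$ for $t<\nu$.*

*(b) $\sum_{t<N}\alpha\,\mathbb E[\chi_t\psi(X_t)]\le1+2\mathcal N$.*

*(c) $\Pr[\nu\le N]\le200\,\mathcal N$.*

*Proof.* For $t<\nu$ let $Y=(I-P_t)V_r-\alpha g_tX_t^\top V_r$. Lemma A.2 gives $\|Y\|^2\le\Theta_r(X_t)-\alpha\Gamma_r\le\frac34$. By Lemma A.1(c),
$$\Theta_r(X_{t+1})\le\Theta_r(X_t)-\alpha\Gamma_r-2\alpha\langle Y,W_tX_t^\top V_r\rangle+\alpha^2\|W_tX_t^\top V_r\|^2.$$
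Taking expectations gives (a). Taking $r=k$ and summing gives (b).

For (c), again take $r=k$. The inner product terms form a martingale of variance at most $3\mathcal N$. If $\nu\le N$, then either this martingale or $\sum_t\alpha^2\|W_t\|^2$ reaches $\frac18$. By Kolmogorov's and Markov's inequalities, these events have probability at most $192\mathcal N$ and $8\mathcal N$. ∎

## B Main Proof

Here $C$ and the constants in $O(\cdot)$ depend only on $K$ and the retraction. We take $\delta$ small in terms of these constants.

### B.1 One Iteration Analysis

Let $w_t$ be the cross product of the two columns of $X_t$, and define $\tilde w_t$ likewise from $\tilde X_t$. Then $I-P_t=w_tw_t^\top$ and $\|w_t-\tilde w_t\|\le\sqrt2D_t$. Put
$$a_t=e_1^\top w_t,\qquad\rho_t=w_t^\top Aw_t,\qquad z_t=Aw_t-\rho_tw_t,\qquad u_t=\tau+\Delta|a_t|,\qquad\eta_t=X_tW_t^\top w_t.$$
We have $\Theta_1(X_t)=a_t^2$ and $g_t=w_tz_t^\top X_t$. Moreover $\|g_t\|=\|z_t\|\le u_t$, $0\le\rho_t\le u_t$, $\|\eta_t\|\le\|W_t\|$ and $\mathbb E_t\eta_t=0$.

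**Lemma B.1.** *If $u_t\le\delta$ and $\|W_t\|\le\delta$, then*
$$X_{t+1}=X_t+\alpha_tG_t+O(\alpha_t^2\|G_t\|^2),\qquad w_{t+1}=w_t-\alpha_t(z_t+\eta_t)+O(\alpha_t^2\|G_t\|^2),\tag{8}$$
$$a_{t+1}=(1-\alpha_t\Delta)(1+\gamma_t)a_t-\alpha_te_1^\top\eta_t+d_t.\tag{9}$$
*Here $\gamma_t$ does not depend on $y_t$, $|\gamma_t|\le C\alpha_tu_t$, and $|d_t|\le C\alpha_t^2\|W_t\|(\|g_t\|+\|W_t\|)$.*

*Proof.* Drop the index $t$, and let $\Phi(\zeta)$ be the cross product of the columns of $R_X(\zeta)$. Differentiating the relations $X^\top w=0$ and $\|w\|=1$ gives $D\Phi(0)[\zeta]=-X\zeta^\top w$. By compactness, the second derivatives of $R_X$ and $\Phi$ near $0$ are bounded uniformly in $X$. This gives (8), and also
$$\|\Phi(\alpha g+\alpha W)-\Phi(\alpha g)+\alpha\eta\|\le C\alpha^2\|W\|(\|g\|+\|W\|).$$

It remains to compute $e_1^\top\Phi(\alpha g)$. If $Xc$ is orthogonal to $z$, then $gc=0$, so (1) makes $\Phi(\alpha g)$ orthogonal to $Xc$. Thus $\Phi(\alpha g)$ lies in the span of the orthogonal vectors $w$ and $z$. Taylor's theorem then gives
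$$\Phi(\alpha g)=(1+\mu_1)w-\alpha(1+\mu_2)z,\qquad|\mu_1|\le C\alpha^2\|z\|^2,\quad|\mu_2|\le C\alpha\|z\|.$$
Since $e_1^\top z=(\Delta-\rho)a$, equation (9) holds with $(1-\alpha\Delta)\gamma=\mu_1+\alpha\rho-\alpha\mu_2(\Delta-\rho)$. The bound on $\gamma$ follows from $\alpha\Delta\le\frac12$. ∎

Now take the instance of Proposition 5.1. Then $w_0=q$, $\tau\le\delta^2\Delta$, and $Z_t=\omega_t\sigma(e_1p^\top+pe_1^\top)$ with independent uniform signs $\omega_t$.

Freeze the run at the first time $\nu$ with $\|w_\nu-q\|>\delta$, and set $\gamma_t=d_t=0$ for $t\ge\nu$. For $t<\nu$, using (5) and $D_t\le3$,
$$|a_t|\le\delta,\qquad u_t\le2\delta\Delta\le\delta,\qquad\|W_t\|\le C\sigma D_t\le\delta.\tag{10}$$
So Lemma B.1 applies. The next lemma shows that the transport affects only a lower order term.

**Lemma B.2.** *For $t<\nu$, we have $e_1^\top\eta_t=\omega_t\sigma\,p^\top(w_t-\tilde w_t)+O(\delta\sigma D_t)$.*

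*Proof.* Since $Zq=0$, we have $\|Z\tilde w\|\le\delta\sigma$. Now $\xi=\tilde w(Z\tilde w)^\top\tilde X$, so (4) gives
$$\mathcal T(\xi)=\xi+O(\delta\sigma D)=w(Z\tilde w)^\top X+O(\delta\sigma D).$$
Also $(I-P)ZX=w(Zw)^\top X$. Hence $\eta=PZ(w-\tilde w)+O(\delta\sigma D)$. To finish, use $\|Pe_1-e_1\|=|a|\le\delta$ and $e_1^\top Z=\omega\sigma p^\top$. ∎

### B.2 One Epoch Analysis

**Lemma B.3.** *Let an epoch begin at $t_0$, and let $t$ lie in this epoch or be its end point. Put $\ell=\sum_{t_0\le i<t}\alpha_i$. Then*
$$\|X_t-X_{t_0}\|_{L^2}\le4\tau\ell,\qquad\|\chi_ta_t\|_{L^2}\le\tau/\Delta,\tag{11}$$
$$\big\|\chi_t\big(p^\top(w_t-w_{t_0})-\tfrac{12}{25}\tau\ell\big)\big\|_{L^2}\le C\delta\tau\ell.\tag{12}$$

*Proof.* We prove (11) by induction on $t$. The case $t=0$ is trivial. For earlier steps $i$, the induction hypothesis gives
$$\|g_i\|_{L^2}\le\|\chi_iu_i\|_{L^2}\le2\tau,\qquad\|W_i\|_{L^2}\le C\sigma\tau h_i.\tag{13}$$
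In the following sums $t_0\le i<t$, so $h_i\le\ell$ and $\sigma^2\sum\alpha_i^2\le\delta^4$. By (10), $\|G_i\|^2\le2\delta\|g_i\|+C\sigma\|W_i\|$. Therefore
$$\Big(\sum\alpha_i^2\mathbb E\|W_i\|^2\Big)^{1/2}\le C\delta^2\tau\ell,\qquad\Big\|\sum\alpha_i^2\|G_i\|^2\Big\|_{L^2}\le C\delta\tau\ell.\tag{14}$$
Sum the first equation of (8) and use the orthogonality of martingale differences. This gives $\|X_t-X_{t_0}\|_{L^2}\le(2+C\delta)\tau\ell\le4\tau\ell$.

For the second bound in (11), let $i=t-1$ and suppose $i<\nu$. By (10), the coefficient of $a_i$ in (9) lies in $[0,1-\alpha_i\Delta/2]$. Moreover $|d_i|\le\alpha_i\|W_i\|$ and $|a_id_i|\le C\alpha_i^2(a_i^2u_i^2+\|W_i\|^2)$. Squaring (9) thus yields
$$\mathbb E_ia_{i+1}^2\le(1-\alpha_i\Delta/4)a_i^2+C\alpha_i^2\mathbb E_i\|W_i\|^2.$$
The definition of $M$ gives $\sigma^2\alpha_ih_i^2\le\delta^4/\Delta$. By (13), the expectation of the last term is at most $C\delta^4\alpha_i\tau^2/\Delta\le(\alpha_i\Delta/4)(\tau/\Delta)^2$. Since $\chi_{i+1}\le\chi_i$, this completes the induction.

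For (12), note that for $i<\nu$,
$$-p^\top z_i=-p^\top Aq-p^\top A(w_i-q)+\rho_i\,p^\top(w_i-q)=\tfrac{12}{25}\tau+O(\delta u_i).$$
Sum the second equation of (8) in the direction $p$, and bound the errors by (13) and (14). ∎

Lemmas B.2 and B.3 show that
$$\theta_t=\chi_t\big(e_1^\top\eta_t-\tfrac{12}{25}\omega_t\sigma\tau h_t\big)\quad\text{satisfies}\quad\mathbb E_t\theta_t=0,\qquad\|\theta_t\|_{L^2}\le C\delta\sigma\tau h_t.\tag{15}$$

### B.3 One Run Analysis

**Proof of Proposition 5.1.** Summing (11) over the epochs gives $\|X_N-X_0\|_{L^2}\le4\tau H=4\delta^2$. If $\nu\le N$, the frozen run has $\|w_N-q\|>\delta$. Hence $\Pr[\nu\le N]\le32\delta^2$.

Next, (13) and $\sum_t\alpha_t^2h_t^2\le MH^2$ give
$$\mathbb E\sum_t|\gamma_t|\le C\delta^2,\qquad\sum_t\alpha_t^2\,\mathbb E(\|g_t\|+\|W_t\|)^2\le C(\tau^2H+\sigma^2M\tau^2H^2)\le C\delta^4.\tag{16}$$

Put
$$\pi_t=\prod_{i<t}(1-\alpha_i\Delta),\qquad\hat a_t=\frac{a_t}{\pi_t},\qquad c_t=\frac{\sigma\tau\alpha_th_t}{\pi_{t+1}},\qquad\Lambda^2=\sum_{t<N'}c_t^2.$$
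We must show that $\hat a_{N'}^2\ge\Lambda^2/200$ with probability at least $\frac14$, and we may assume $\Lambda>0$. Since $a_0=0$, equation (9) gives, for $t\le\nu$,
$$\hat a_t=-\tfrac{12}{25}Y_t+F_t+\sum_{i<t}\gamma_i\hat a_i,\qquad Y_t=\sum_{i<t}\omega_ic_i,\qquad F_t=\sum_{i<t}\frac{d_i-\alpha_i\theta_i}{\pi_{i+1}}.$$
Doob's inequality and (15) bound the expected maximum of the $\theta$-part of $F_t$ by $C\delta\Lambda$. The Cauchy–Schwarz inequality with (13) and (16) gives $\mathbb E\sum_{i<N'}|d_i|/\pi_{i+1}\le C\delta^2\Lambda$.

By Markov's and Kolmogorov's inequalities, outside an event of probability $\frac1{100}+C\delta$ we have
$$\nu>N,\qquad\max_{t\le N'}|F_t|\le\frac\Lambda{100},\qquad\sum_t|\gamma_t|\le10^{-3},\qquad\max_{t\le N'}|Y_t|\le10\Lambda.$$
These bounds imply $\max_{t\le N'}|\hat a_t|\le5\Lambda$, and then $|\hat a_{N'}|\ge\frac{12}{25}|Y_{N'}|-0.015\Lambda$.

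Finally, $\mathbb EY_{N'}^4\le3\Lambda^4$, so the Paley–Zygmund inequality gives $\Pr[|Y_{N'}|\ge\Lambda/4]\ge\frac13(\frac{15}{16})^2>0.29$. Thus, with probability at least $\frac14$, we have both $\nu>N$ and $|\hat a_{N'}|\ge\Lambda/10$. ∎

A second, noiseless instance handles schedules that are too short.

**Lemma B.4.** *For every schedule there is an instance with $\Theta_1(X_t)\ge\delta^2e^{-4\Delta H}$ for all $t\le N$.*

*Proof.* Let every summand equal $\mathrm{diag}(\Delta,\delta\Delta,0)$, and choose $X_0$ with $w_0=(\delta,0,\sqrt{1-\delta^2})^\top$. Then $W_t=0$ and $\Theta_2(X_0)=\delta^2$. As long as $|a_t|\le\delta$, Lemma B.1 gives $|\gamma_t|\le\alpha_t\Delta/10$. Using $1-x\ge4^{-x}$ on $[0,\frac12]$, we get $4^{-1.1\alpha_t\Delta}\le a_{t+1}/a_t\le1$. The claim follows by induction. ∎

**Proof of Theorem 4.1.** Here $H=\alpha mT\ge1/\Delta$. Also $M\le1+\alpha^3m^2$, because $\alpha^2m\le(\alpha^3m^2)^{1/2}$.

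Apply Proposition 5.1 with $N'=sm$. Within an epoch, both $h_t^2$ and the product weights increase with $t$. The mean of $h_t^2$ over an epoch is $\alpha^2(m-1)(2m-1)/6\ge\alpha^2m^2/8$. By Chebyshev's sum inequality, the sum in the proposition is at least
$$\frac{\alpha^4m^2}8\sum_{j<sm}(1-\alpha\Delta)^{2j}\ge\frac{\alpha^4m^2}8\cdot\frac{1-e^{-1}}{2\alpha\Delta}.$$
Multiplying by $\sigma^2\tau^2=\delta^8/(M\alpha^2m^2T^2)$ gives the second term of the theorem. Lemma B.4 gives the first. Choose the instance belonging to the larger term. ∎

**Proof of Theorem 4.2.** If $H\le3T+1/\Delta$, use Lemma B.4. Otherwise apply Proposition 5.1, noting that $\tau\ge\delta^2/N$ and $\sigma\ge\delta^2/N$.

Take the shortest final segment of steps whose learning rates sum to at least $3T$. This sum is at most $4T$, so each product weight in the segment is at least $4^{-8\Delta T}\ge e^{-12\Delta T}$.

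In each epoch, the steps with $h_t<1$ have total learning rate below $2$. Hence the steps of the segment with $h_t\ge1$ have total learning rate at least $T\ge1$. By the Cauchy–Schwarz inequality they satisfy $\sum\alpha_t^2h_t^2\ge1/N$. This proves the error bound.

Accuracy $\varepsilon$ therefore requires $12\Delta T+5\log N\ge\log(c/\varepsilon)$. One of the two terms on the left is at least half of the right side, which gives the cost bound. ∎

## C Proofs of the Upper Bounds

We freeze the run as in Lemma A.4. For small $c$, the hypotheses of both theorems imply $\alpha\le\frac1{18}$. Epoch $s$ consists of the steps $I_s=\{(s-1)m,\dots,sm-1\}$. Put
$$\mathcal N_s=\sum_{t\in I_s}\alpha^2\mathbb E\|W_t\|^2,\qquad J_s=\sum_{t\in I_s}\alpha\,\mathbb E[\chi_t\psi(X_t)],\qquad x_s=\mathbb E[\chi_{sm}\Theta_r(X_{sm})].$$

### C.1 Proof of Theorem 4.3

Constants here depend only on $K$. Let $\beta=\alpha^3m^2$, $E_s=\sum_{t\in I_s}\alpha\,\mathbb E\|g_t\|^2$ and $\psi_s=\mathbb E[\chi_{sm}\psi(X_{sm})]$.

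*One epoch.* Lemma A.1(a) and (5) give
$$\mathbb E_t\|X_{t+1}-\tilde X_t\|^2\le(1+C\alpha^2)(D_t+\alpha\|g_t\|)^2.$$
Since $\alpha^2m\le\sqrt\beta$ is small, iterating yields $\|D_t\|_{L^2}\le2\sum_{i\in I_s}\alpha\|g_i\|_{L^2}$ for $t\in I_s$. Hence
$$\max_{t\in I_s}\mathbb E\|W_t\|^2\le C\alpha mE_s,\qquad\mathcal N_s\le C\beta E_s.\tag{17}$$
Lemma A.1(b) gives
$$\mathbb E[\chi_{t+1}\psi(X_{t+1})]\le\mathbb E[\chi_t\psi(X_t)]-\alpha(1-\alpha)\mathbb E\|g_t\|^2+\alpha^2\mathbb E\|W_t\|^2.$$
Summing this over the epoch, and using (17), gives the first inequality below. Summing it from $t$ to the end of the epoch, and averaging over $t\in I_s$, gives the second:
$$\psi_s\le\psi_{s-1}-E_s/2,\qquad\alpha m\psi_s\le J_s+\alpha m\mathcal N_s.\tag{18}$$

*One run.* By (7) and (18), $\sum_sE_s\le1$, so $\mathcal N\le C\beta$. Lemma A.4 then gives $\Pr[\nu\le N]\le\varphi/2$ and $\sum_sJ_s\le2$.

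Since $D_t^2\le4k$, we have $\alpha m\mathcal N_1\le Ck\beta\le1$, and thus $\alpha m\psi_1\le3$. It follows that $\sum_{s\ge2}\alpha m\mathcal N_s\le C\beta\,\alpha m\psi_1\le1$. Summing the second inequality of (18) now gives $\alpha m\sum_{s\ge1}\psi_s\le4$. As $\psi_s$ is non-increasing,
$$\alpha m\sum_{j>s}E_j\le2\alpha m\psi_s\le8/s.\tag{19}$$

Let $\vartheta=(1-\alpha\Delta/4)^m$. Lemma A.4(a) and (17) give
$$x_s\le\vartheta x_{s-1}+(1-\vartheta)\frac{C\alpha}\Delta\,\alpha mE_s.$$
Unroll this from $s_0=\lfloor T/4\rfloor\ge T/8$, where $x_{s_0}\le1$, and average over the integers $s\in[T/2,T]$. By (19), the average is at most $\vartheta^{T/4}+C\alpha/(\Delta T^2)$. Markov's inequality completes the proof. ∎

### C.2 Proof of Theorem 4.4

Constants here are absolute. Let $S(X,U)=\|(I-XX^\top)U\|^2=\frac12\|XX^\top-UU^\top\|^2$, so that $\sqrt S$ satisfies the triangle inequality. Put $\beta=\alpha^2m\le17c\varphi$.

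*One iteration.* The SVD alignment satisfies
$$(X-\tilde XB)^\top(X-\tilde XB)=2Q_1(I-\Omega)Q_1^\top\preceq2Q_1(I-\Omega^2)Q_1^\top=2X^\top(I-\tilde P)X.$$
Using $\|Z_t\|_2\le2$ and $(I-\tilde P)P=(I-\tilde P)-(I-\tilde P)(I-P)$, we obtain
$$\|W_t\|^2\le8S(X_t,\tilde X_t),\qquad\|W_tX_t^\top V_r\|^2\le16\big(\Theta_r(X_t)+\Theta_r(\tilde X_t)\big).\tag{20}$$
The second inequality is the one that fails for a transported control variate.

*One epoch.* By Lemma A.4(a), (20) and $\alpha\le\Delta/512$, for $t<\nu$,
$$\mathbb E_t\Theta_r(X_{t+1})\le(1-\alpha\Delta/8)\Theta_r(X_t)+16\alpha^2\Theta_r(\tilde X_t).$$
Hence $x_s\le(e^{-2}+128\alpha/\Delta)x_{s-1}\le x_{s-1}/2$, and so $x_T\le2^{-T-1}$.

*One run.* It remains to bound $\mathcal N$ independently of $T$ and $\tau$. For $j\le i$, Lemmas A.1(b), A.1(c) and A.3 give
$$\mathbb E_iS(X_{i+1},X_j)\le S(X_i,X_j)+\alpha\chi_i\big(7\psi(X_i)+2\psi(X_j)\big)+\alpha^2\mathbb E_i\|W_i\|^2.$$
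Fix $s\ge2$ and $t\in I_s$. Sum over $j\le i<t$, use $\chi_i\le\chi_j$, and average over $j\in I_{s-1}$:
$$\frac1m\sum_{j\in I_{s-1}}\mathbb ES(X_t,X_j)\le11(J_{s-1}+J_s)+\mathcal N_{s-1}+\mathcal N_s.$$
This bound also applies to the snapshot $X_{(s-1)m}$. The triangle inequality through $X_j$, together with (20), gives
$$\mathcal N_s\le C\beta(J_{s-1}+J_s+\mathcal N_{s-1}+\mathcal N_s).$$
For the first epoch, $S(X_t,\tilde X_t)\le2\Theta_k(X_t)+2\Theta_k(\tilde X_t)\le3$ when $t<\nu$, so $\mathcal N_1\le24\beta$.

Summing over $s$ and using Lemma A.4(b), we find $\mathcal N\le C\beta(1+\mathcal N)$. For small $c$ this gives $\mathcal N\le2C\beta$, and Lemma A.4(c) gives $\Pr[\nu\le N]\le\varphi/2$. By Markov's inequality, $\chi_N\Theta_r(X_N)$ exceeds $2^{-T}/\varphi$ with probability at most $\varphi/2$. ∎
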